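\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PI}{\mathcal{P}(I)}
\newcommand{\ep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Jcal}{J^{\mathrm{cal}}}
\newcommand{\Yb}{\overline{Y}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title[The scope of the BSDE method for mean-field Markov chains]{The scope of the backward SDE method in control and games for Markov chains of mean-field type}
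\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{60H10, 60J27, 49N15, 49N80}
\keywords{Mean-field, nonlinear Markov chain, backward SDE, optimal control, null Lagrangian, calibrated forecast, zero-sum game}

\begin{abstract}
Choutri, Djehiche and Tembine showed that a control of a Markov chain of mean-field type is optimal if it attains certain essential infima along the solution of a backward SDE. This condition, and the lower bound on the optimal cost given by the backward SDE, depend on how the cost functional is written. For finite-state chains with positive Lipschitz intensities that do not depend on the past, we study the best bound over all bounded Lipschitz running and terminal costs that define the same functional. It equals the optimal cost when the running cost has no memory. For path-dependent running costs, and when each transition has its own affine control, we show that it is the value of a problem in which the marginal law is replaced by a calibrated random forecast of the state. In that setting it is strictly below the optimal cost for a set of running costs which is open and dense in the uniform norm. We also exhibit a two-state zero-sum game without memory whose unique saddle-point escapes the method, however the payoff is written.
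\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The jump intensities of a Markov chain of mean-field type depend on the current distribution of the chain. Such a process describes one member of a large interacting population, and a controller who acts on it also moves that distribution. The resulting control problem is therefore nonlinear in the law of the process.

Choutri, Djehiche and Tembine \cite{CDT} treat this problem with a single scalar backward stochastic differential equation (BSDE). Its driver is the essential infimum of the Hamiltonian over all admissible controls, each control bringing its own marginal law, and its terminal value is defined in the same way. The initial value $Y^*(0)$ is a lower bound for the optimal cost, and a control that attains the two essential infima is optimal. The same scheme is used for diffusions by Djehiche and Hamad\`ene \cite{DH} and for risk-sensitive payoffs by Choutri and Djehiche \cite{CD}. It is attractive because it accepts path-dependent coefficients and involves no derivative with respect to the measure. In this it differs from the approaches that take the law as the state variable, such as the Hamilton--Jacobi equation of Cecchin \cite{Cec} or the BSDEs on the Wasserstein space of Djete and Martini \cite{DM}.

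In this paper we ask which problems the method can solve. Some care is needed in posing the question. The terminal cost $x(T)-E^u[x(T)]$ has mean zero under every control $u$, so all controls are optimal for it. Yet $Y^*(0)<0$ as soon as the controller can change the mean, and then no control attains the essential infima. If the same functional is written with the terminal cost $0$, all controls attain them. Thus the condition of \cite{CDT} is a property of a representation of the cost functional. The quantity attached to the problem itself is the supremum $\Yb$ of $Y^*(0)$ over all representations. Is $\Yb$ the optimal cost, and if not, what is it? As far as we know, this has not been examined.

We work on a finite state space, with positive Lipschitz intensities that depend on time, on the marginal law and on the action. The costs are those of \cite{CDT}: they are bounded and Lipschitz, and the running cost may depend on the whole past. The BSDE turns out to solve a problem in which the controller may announce, in place of the marginal law, any attainable law, as a function of the observed path. We call this announcement a forecast. Borrowing a term from statistics (see Dawid \cite{Daw}), we call a forecast calibrated if, conditionally on the announcement $m$, the state has law $m$, and if the distribution of the announcements evolves according to the forward equation. Let $\Jcal$ be the least cost of a calibrated forecast and $J^*$ the optimal cost. We first show that
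\[
\Jcal\le \Yb\le J^*,
\]
with equalities when the running cost has no memory (Theorem \ref{lower}). This part rests on classical ideas. Adding a total derivative to the cost goes back to Carath\'eodory and is the basis of Krotov's method \cite{Kro}, and the equality in the memoryless case is a version of the duality theorems of Fleming and Vermes \cite{FV} and Vinter \cite{Vin}.

Our main results concern costs with memory, for which that duality breaks down. They assume that each transition has its own control, which enters the intensity affinely. We prove that $\Yb=\Jcal$ (Theorem \ref{main}). The difficulty is that the supremum runs over all path-dependent representations, and no list of these is given in advance. We show that every cost whose functional vanishes identically is memoryless, up to terms that the BSDE does not see. It follows that $\Yb<J^*$ for an open and dense set of running costs in the uniform norm (Theorem \ref{generic}). We also find a first-order obstruction. If $\Yb=J^*$ and the coefficients are differentiable, then along an interior optimal control the sensitivity of the cost to the marginal law is a linear combination of the indicators of the current state and the components of the current drift (Theorem \ref{rigid}). For a class of weakly coupled problems this condition is also sufficient (Corollary \ref{weak}). It fails for a two-state chain whose cost remembers one past state, however weak the coupling. For games there is an obstruction even without memory (Theorem \ref{game}). We do not treat infinite state spaces or path-dependent intensities.

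Section 2 fixes the setting and recalls the BSDE. In Section 3 we introduce forecasts and bound $\Yb$ from below. In Section 4 we describe the costs with vanishing functional and compute $\Yb$. Section 5 draws the consequences for optimal control, and Section 6 deals with the zero-sum game. A compactness lemma is proved in the appendix.

\section{Preliminaries}

Let $I=\{0,1,\dots,d\}$ with $d\ge1$, let $\Omega$ be the space of c\`adl\`ag paths from $[0,T]$ to $I$, and let $x$ be the coordinate process. We write $I_i(t)=\mathbf 1_{\{x(t)=i\}}$. The number of jumps from $i$ to $j$ up to time $t$ is $N_{ij}(t)$, and the total number of jumps is $N(t)$. Under the reference probability $P$, the process $x$ is the Markov chain that starts from a fixed state $x_0$ and has all intensities equal to $1$. Its completed filtration is $(\F_t)$, and
\[
M_{ij}(t)=N_{ij}(t)-\int_0^tI_i(s)\,ds,\qquad i\ne j,
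\]
are $P$-martingales. We refer to \cite{Bre} for martingale representation and Girsanov's theorem.

The set $\PI$ of probability measures on $I$ is the simplex of row vectors in $\R^I$ with vertices $e_i$. Its tangent space is $\T=\{z\in\R^I:\sum_iz(i)=0\}$, and gradients of functions on $\PI$ are taken in $\T$. We denote by $|\cdot|$ the sum of the absolute values of the entries, which gives the total variation distance on $\PI$, and by $\|\cdot\|$ the Euclidean norm. Intensity matrices are completed on the diagonal so that their rows sum to zero. The value of the constant $C$ may vary.

\subsection{Controlled chains and their costs}
Let $(U,d_U)$ be a compact metric space and $\U$ the set of predictable $U$-valued processes. The following assumption is in force throughout.
\begin{itemize}
\item[(A1)] For $i\ne j$, the intensity $\lambda_{ij}(t,m,a)$ is a bounded Borel function on $[0,T]\times\PI\times U$. It is Lipschitz in $(m,a)$ uniformly in $t$, and $\lambda_{ij}\ge c_1>0$.
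\end{itemize}
If $\ell_{ij}$ are predictable processes, bounded above and away from zero, the law under which $x$ has intensities $\ell$ is $L(T)P$, where
\begin{equation}\label{DD}
L(t)=1+\sum_{i\ne j}\int_{(0,t]}L(s^-)(\ell_{ij}(s)-1)\,dM_{ij}(s).
\end{equation}
The process $L$ is bounded in $L^2(P)$, and on $\{N(t)\le n\}$ the variable $L(t)$ lies between two positive constants. These constants depend only on $n$, $d$, $T$ and the bounds on $\ell$.

For $u\in\U$, the fixed point argument of \cite[Section 3]{CDT} gives a unique law $P^u=L^u(T)P$ under which $x$ has the intensities
\[
\lambda^u_{ij}(t)=\lambda_{ij}(t,\mu^u_t,u(t)),\qquad \mu^u_t=P^u\circ x(t)^{-1}.
\]
We call $\mu^u$ the flow of $u$. It satisfies the forward equation
\begin{equation}\label{fwd}
\dot\mu^u_t=E^u[b(t,x(t),\mu^u_t,u(t))],\qquad b(t,i,m,a):=\sum_{j\ne i}\lambda_{ij}(t,m,a)(e_j-e_i).
\end{equation}
For each $s_0>0$, the numbers $\mu^u_t(i)$ with $t\ge s_0$ are bounded below by a positive constant that does not depend on $u$.

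\begin{lemma}\label{stab}
There is a constant $C_0$ such that, for all $u,v\in\U$,
\[
E|L^u(T)-L^v(T)|\le C_0\,E^v\int_0^Td_U(u(t),v(t))\,dt .
\]
\end{lemma}

\begin{proof}
Put $D(t)=E|L^u(t)-L^v(t)|$, so that $|\mu^u_t-\mu^v_t|\le D(t)$. In the difference of the two equations \eqref{DD}, the integrand is $(L^u-L^v)(\lambda^u_{ij}-1)+L^v(\lambda^u_{ij}-\lambda^v_{ij})$. Since $E|\int\phi\,dM_{ij}|\le 2E\int|\phi|\,ds$ for predictable $\phi$, we get
\[
D(t)\le C\int_0^tD(s)\,ds+C\,E^v\int_0^td_U(u(s),v(s))\,ds .
\]
Gronwall's inequality concludes the proof.
\end{proof}

By a \emph{cost} we always mean a pair $c=(f,h)$ of real functions with the following properties, which correspond to (B7)--(B9) in \cite{CDT}.
\begin{itemize}
\item[(A2)] The function $f(t,w,m,a)$ on $[0,T]\times\Omega\times\PI\times U$ is bounded, predictable in $(t,w)$, and Lipschitz in $(m,a)$ uniformly in $(t,w)$. The function $h(i,m)$ on $I\times\PI$ is Lipschitz in $m$.
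\end{itemize}
Its functional and its optimal value are
\[
J_c(u)=E^u\Big[\int_0^Tf(t,x,\mu^u_t,u(t))\,dt+h(x(T),\mu^u_T)\Big],\qquad J^*(c)=\inf_{u\in\U}J_c(u).
\]
A cost is \emph{memoryless} if $f=f(t,w(t^-),m,a)$, and \emph{null} if $J_c(u)=0$ for every $u\in\U$. Two costs are \emph{equivalent} if their difference is null.

\subsection{Markov controls}
A Markov control has the form $u(t)=\alpha(t,x(t^-))$ with $\alpha$ Borel. Its intensity matrix $\lambda_{ij}(t,\mu^\alpha_t,\alpha(t,i))$ is deterministic. A relaxed Markov control is a Borel probability kernel $\pi(t,i;da)$, and its flow is the solution of
\[
\dot m_t=\sum_im_t(i)\int_Ub(t,i,m_t,a)\,\pi(t,i;da),\qquad m_0=e_{x_0}.
\]
We apply the relaxation theorem for ordinary differential equations \cite[Chapter IV]{War} with the action space $U^I$. It gives Markov controls $\alpha^n$ whose flows converge uniformly to $m$ and such that, for every memoryless cost,
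\begin{equation}\label{relax}
J_c(\alpha^n)\to\sum_i\Big(\int_0^Tm_t(i)\int_Uf(t,i,m_t,a)\,\pi(t,i;da)\,dt+m_T(i)h(i,m_T)\Big).
\end{equation}
Let $R_t$ be the closure of $\{\mu^u_t:u\in\U\}$.

\begin{lemma}\label{dense}
There is a countable family $\mathcal D$ of Markov controls with the following property. For all $t\in(0,T]$, $m\in R_t$ and $a\in U$, some sequence $\alpha^n\in\mathcal D$ satisfies $\mu^{\alpha^n}_t\to m$ and $\alpha^n(t,i)\to a$ for every $i$. If $U=[0,1]^d$, each member of $\mathcal D$ may be taken with values in a compact subset of $(0,1)^d$.
\end{lemma}

\begin{proof}
By \eqref{fwd}, $\mu^u$ is the flow of the relaxed Markov control $P^u(u(t)\in da\mid x(t)=i)$. So we can choose countably many Markov controls whose flows are uniformly dense among all flows. Modify each of them after a rational time $s$ by making it equal to a constant from a countable dense subset of $U$. The modification changes the flow at a time $t>s$ by at most $C(t-s)$, which gives the first claim. The second follows by shrinking the actions slightly towards the centre of the cube and using Lemma \ref{stab}.
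\end{proof}

\subsection{The backward SDE}
The Hamiltonian of a cost $c$ is
\[
H_c(t,x,m,p,a)=f(t,x,m,a)+\sum_{i\ne j}p_{ij}\big(\lambda_{ij}(t,m,a)-1\big)I_i(t^-).
\]
The driver and the terminal value of \cite[Section 4.1]{CDT} are
\begin{equation}\label{Hstar}
\begin{aligned}
H^*_c(t,x,p)&=\essinf_{u\in\U}H_c(t,x,\mu^u_t,p,u(t))=\min_{m\in R_t,\,a\in U}H_c(t,x,m,p,a),\\
h^*&=\essinf_{u\in\U}h(x(T),\mu^u_T)=\min_{m\in R_T}h(x(T),m).
\end{aligned}
\end{equation}
In each line the second equality follows from Lemma \ref{dense}. The driver is uniformly Lipschitz in $p$, so the equation
\[
-dY^*_c(t)=H^*_c(t,x,Z^*_c(t))\,dt-Z^*_c(t)\,dM(t),\qquad Y^*_c(T)=h^*,
\]
has a unique square-integrable solution (see \cite{CE}). Here $Z\,dM=\sum_{i\ne j}Z_{ij}\,dM_{ij}$.

\begin{definition}
A control $u$ is \emph{certified} by $c$ if it satisfies the hypothesis of \cite[Theorem 4.6]{CDT}, that is, if $h^*=h(x(T),\mu^u_T)$ a.s. and
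\[
H^*_c(t,x,Z^*_c(t))=H_c(t,x,\mu^u_t,Z^*_c(t),u(t)),\qquad dt\otimes dP\text{-a.e.}
\]
The \emph{best BSDE bound} is
\[
\Yb(c)=\sup\{Y^*_{\tilde c}(0):\ \tilde c\text{ is equivalent to }c\}.
\]
\end{definition}

\section{Calibrated forecasts}

In this section we identify the problem that the BSDE solves, and we determine how much can be gained by adding some explicit null costs.

Put $\K=\PI\times U$. A \emph{forecast} $q$ consists of a predictable probability kernel $q_t(dm,da)$ on $\K$ and an $\F_T$-measurable probability kernel $\bar q(dm)$ on $\PI$. Let $P^q=L^q(T)P$ be the law with intensities $\int\lambda_{ij}(t,m,a)\,q_t(dm,da)$. No fixed point is involved here. We set
\[
J_c(q)=E^q\Big[\int_0^T\!\!\int f(t,x,m,a)\,q_t(dm,da)\,dt+\int h(x(T),m)\,\bar q(dm)\Big].
\]
A forecast is \emph{feasible} if $q_t$ is carried by $R_t\times U$, $dt\otimes dP$-a.e., and $\bar q$ is a.s. carried by $R_T$. We identify a control $u$ with the feasible forecast $q_t=\delta_{(\mu^u_t,u(t))}$, $\bar q=\delta_{\mu^u_T}$.

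Suppose that $-dY=G\,dt-Z\,dM$, where $G$ and $Z$ are square-integrable. The integral of $Z$ against the $P^q$-compensated counting processes is a $P^q$-martingale, because $L^q(T)\in L^2(P)$. Hence
\begin{equation}\label{ident}
\begin{aligned}
J_c(q)-Y(0)=E^q\Big[&\int_0^T\!\!\int\big(H_c(t,x,m,Z(t),a)-G(t)\big)\,q_t(dm,da)\,dt\\
&+\int\big(h(x(T),m)-Y(T)\big)\,\bar q(dm)\Big].
\end{aligned}
\end{equation}

\begin{proposition}\label{rep}
For every cost $c$,
\[
Y^*_c(0)=\min\{J_c(q):\ q\text{ is feasible}\}.
\]
A control $u$ is certified by $c$ if and only if $J_c(u)=Y^*_c(0)$. In particular $\Yb(c)\le J^*(c)$, and if this inequality is strict then no cost equivalent to $c$ certifies any control.
\end{proposition}

\begin{proof}
Apply \eqref{ident} to $(Y^*_c,Z^*_c)$. By \eqref{Hstar}, both integrands are nonnegative when $q$ is feasible. They vanish when $q$ is concentrated on a measurable selection of the minimizers. Since $P^u$ is equivalent to $P$, they vanish for a control exactly when it is certified.
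\end{proof}

For a forecast $q$, consider the joint laws
\[
\gamma_t(i,dm,da)=E^q[I_i(t)\,q_t(dm,da)],\qquad \bar\gamma(i,dm)=E^q[I_i(T)\,\bar q(dm)],
\]
and let $\xi_t$ and $\bar\xi$ be their marginals in the variable $m$.

\begin{definition}
A forecast is \emph{calibrated} if the following two conditions hold.
\begin{itemize}
\item[(C1)] For every $i$, we have $\gamma_t(i,dm,U)=m(i)\,\xi_t(dm)$ for a.e. $t$, and $\bar\gamma(i,dm)=m(i)\,\bar\xi(dm)$.
\item[(C2)] For every $\Phi\in C^2([0,T]\times\R^I)$,
\[
\int\Phi(T,m)\,\bar\xi(dm)-\Phi(0,e_{x_0})=\sum_i\int_0^T\!\!\int\big(\partial_t\Phi+\nabla\Phi\cdot b\big)\,\gamma_t(i,dm,da)\,dt .
\]
\end{itemize}
We put $\Jcal(c)=\inf\{J_c(q):\ q\text{ is calibrated}\}$.
\end{definition}

Condition (C1) prescribes how the announcement $m$ is correlated with the present state. It leaves room for correlation with the past, and this is the source of the results of Section 5.

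Let $\mathcal N_0$ be the vector space spanned by the memoryless costs
\begin{gather*}
\big(\Phi(t,m)(I_i(t^-)-m(i)),\ 0\big),\qquad \big(0,\ \Phi(T,m)(I_i(T)-m(i))\big),\\
\big(\partial_t\Phi(t,m)+\nabla\Phi(t,m)\cdot b(t,x(t^-),m,a),\ \ \Phi(0,e_{x_0})-\Phi(T,m)\big),
\end{gather*}
where $i\in I$ and $\Phi\in C^2([0,T]\times\R^I)$. A forecast $q$ is calibrated if and only if $J_c(q)=0$ for all $c\in\mathcal N_0$. By \eqref{fwd} every control is calibrated, so the members of $\mathcal N_0$ are null.

\begin{proposition}\label{memless}
Let $q$ be a calibrated forecast. Then $J_c(q)\ge J^*(c)$ for every memoryless cost $c$. Moreover, $J_c(q)=0$ for every memoryless null cost $c$, and $q$ is feasible.
\end{proposition}

\begin{proof}
By (C1) we can write $\gamma_t(i,dm,da)=\xi_t(dm)\,m(i)\,\pi(t,m,i;da)$ for a.e. $t$, with a Borel kernel $\pi$. Condition (C2) says that $\xi_t$ solves the continuity equation for the bounded Borel vector field
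\[
B(t,m)=\sum_im(i)\int_Ub(t,i,m,a)\,\pi(t,m,i;da),
\]
with initial value $\delta_{e_{x_0}}$ and terminal value $\bar\xi$. By the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}, there is a probability measure $\Pi$ on the absolutely continuous solutions of $\dot m_t=B(t,m_t)$, $m_0=e_{x_0}$, under which $m_t$ has law $\xi_t$ for a.e. $t$ and $m_T$ has law $\bar\xi$. Almost every such curve is the flow of the relaxed Markov control $\pi(t,m_t,i;da)$. If $c$ is memoryless, $J_c(q)$ is therefore the $\Pi$-average of the right-hand side of \eqref{relax}, and so it is at least $J^*(c)$.

If $c$ is also null, we apply this to $c$ and $-c$ and get $J_c(q)=0$. Feasibility follows by taking the memoryless null cost $(\operatorname{dist}(m,R_t),\operatorname{dist}(m,R_T))$.
\end{proof}

The next lemma, proved in the appendix, is in the spirit of Bene\v s' theorem on sets of Girsanov densities \cite{Ben}.

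\begin{lemma}\label{compact}
The pairs $\big((L^q(t^-)q_t)_t,\ L^q(T)\bar q\big)$, where $q$ ranges over all forecasts, form a compact convex subset of a locally convex space. For every cost $c$, the number $J_c(q)$ is a continuous linear function of this pair.
\end{lemma}

\begin{theorem}\label{lower}
For every cost $c$, the infimum defining $\Jcal(c)$ is attained, and
\[
\Jcal(c)\le\sup_{c'\in\mathcal N_0}Y^*_{c+c'}(0)\le\Yb(c)\le J^*(c).
\]
If $c$ is memoryless, these four numbers are equal.
\end{theorem}

\begin{proof}
The calibrated forecasts form a closed subset of the compact set of Lemma \ref{compact}, so the infimum is attained. The function $J_{c+c'}(q)$ is affine and continuous on that compact convex set, and affine in $c'$. Proposition \ref{rep} and the minimax theorem \cite{Fan} give
\[
\sup_{c'\in\mathcal N_0}Y^*_{c+c'}(0)\ge\sup_{c'\in\mathcal N_0}\min_qJ_{c+c'}(q)=\min_q\sup_{c'\in\mathcal N_0}J_{c+c'}(q),
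\]
where $q$ ranges over all forecasts. The last supremum is $J_c(q)$ if $q$ is calibrated and $+\infty$ otherwise. This proves the first inequality. The remaining claims follow from Propositions \ref{rep} and \ref{memless}.
\end{proof}

\section{Null costs and the best BSDE bound}

In this section we show that no null cost, however it depends on the path, does better than those of $\mathcal N_0$. Here and in Section 5 we assume that every transition has its own control.
\begin{itemize}
\item[(A3)] $U=[0,1]^d$, with $d_U(a,a')=|a-a'|$, and
\[
\lambda_{ij}(t,m,a)=\nu_{ij}(t,m)+\kappa_{ij}(t,m)\,a_{j-i},\qquad \inf\kappa_{ij}>0,
\]
where the index $j-i\in\{1,\dots,d\}$ is taken modulo $d+1$.
\end{itemize}
We put $U_\rho=[\rho,1-\rho]^d$ for $0<\rho<1/2$. We denote by $a^\circ$ the centre of the cube, and by $m^\circ$ and $E^\circ$ the flow and the expectation under the constant control $a^\circ$.

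The action that produces the intensities $\ell$ in the state $i$, when the marginal law is $m$, is the vector $A(t,i,m,\ell)\in\R^d$ with entries
\[
A_{j-i}(t,i,m,\ell)=\frac{\ell_{ij}-\nu_{ij}(t,m)}{\kappa_{ij}(t,m)} .
\]
It is Lipschitz in $(m,\ell)$ for bounded $\ell$. Whenever it lies in $U$, we express a running cost in terms of the intensities by
\begin{equation}\label{hat}
\wh f(t,x,m,\ell)=f\big(t,x,m,A(t,x(t^-),m,\ell)\big).
\end{equation}

Two simple facts will be used repeatedly. First, if a law has intensities $\ell(t)$ and marginals $m_t$, and if $u(t)=A(t,x(t^-),m_t,\ell(t))$ takes its values in $U$, then that law is $P^u$, by uniqueness. Second,
\begin{equation}\label{steer}
\sum_{j\ne i}\zeta(j)(e_j-e_i)=\zeta\qquad\text{for all }\zeta\in\T,\ i\in I.
\end{equation}
Thus adding $\zeta(j)$ to the intensity of every jump into $j$ adds $\zeta$ to the drift, whatever the current state.

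A \emph{test variable at} $(s,k)\in(0,T)\times I$ is a bounded $\F_s$-measurable random variable $\eta$ with $E[\eta]=0$ that vanishes outside $\{x(s)=k,\ N(s)\le n\}$ for some $n$. For a deterministic intensity matrix $\ell(t)$, put $\Lambda^\ell(s,t)=L(t)/L(s)$, with $L$ as in \eqref{DD}. The Markov property gives
\begin{equation}\label{test}
E\big[\eta\,\Lambda^\ell(s,t)\,\varphi(x(t))\big]=0\qquad\text{for all }t\ge s\text{ and }\varphi:I\to\R .
\end{equation}

The following lemma is the key step. A test variable changes the history of the paths that are in the state $k$ at time $s$, and the other paths are used to steer the marginal law. In this way the flow can be varied while the dynamics of the first group stay fixed.

\begin{lemma}\label{four}
Let $(r,\bar r)$ be a null cost, and let $\rho\in(0,1/2)$ and $s_0\in(0,T)$. There is $\delta>0$ with the following property. Let $\alpha$ be a Markov control with values in $U_\rho$, flow $m$ and intensity matrix $\ell$. Let $\eta$ be a test variable at $(s,k)$ with $s\ge s_0$. Consider the pairs $(\wt m,\wt\ell)$ made of a Lipschitz curve in $\PI$ and a deterministic Borel intensity matrix such that
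\begin{equation}\label{close}
\wt m_0=e_{x_0},\qquad \Big|\frac{d}{dt}(\wt m_t-m_t)\Big|\le\delta,\qquad|\wt\ell(t)-\ell(t)|\le\delta .
\end{equation}
On these pairs, the function
\[
F(\wt m,\wt\ell)=\int_s^TE\big[\eta\,\Lambda^{\wt\ell}(s,t)\,\wh r(t,x,\wt m_t,\wt\ell(t))\big]\,dt
\]
is well defined and depends only on the restriction of $\wt m$ to $[0,s]$.
\end{lemma}

\begin{proof}
Put $\sigma_t=0$ for $t\le s$. For $t>s$, let $\sigma$ solve $\dot\sigma=\sigma\wt\ell$ starting from $\wt m_s(k)e_k$. Define
\[
\zeta_t=\frac{1}{1-|\sigma_t|}\Big(\frac{d\wt m_t}{dt}-\wt m_t\ell(t)-\sigma_t\big(\wt\ell(t)-\ell(t)\big)\Big)\in\T .
\]
For small $\delta$, the number $1-\wt m_s(k)$ is bounded below in terms of $s_0$. Since $\dot m=m\ell$, it follows that $|\zeta_t|\le C\delta$, where $C$ depends only on $s_0$ and the data.

Consider the law whose intensities are
\[
\wt\ell_{ij}(t)\quad\text{if }t>s\text{ and }x(s)=k,\qquad\quad \ell_{ij}(t)+\zeta_t(j)\quad\text{otherwise},
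\]
and let $y_t$ be its marginals. By \eqref{steer}, the equation
\[
\dot y=\sigma\wt\ell+(y-\sigma)\ell+(1-|\sigma|)\zeta=\frac{d\wt m}{dt}+(y-\wt m)\ell
\]
holds on $[0,s]$, so $y=\wt m$ there. For $t>s$, the number $\sigma_t(i)$ is then the probability of $\{x(s)=k,\ x(t)=i\}$. Hence the equation also holds on $[s,T]$, and $y=\wt m$ on $[0,T]$. The corresponding action is within $C\delta$ of $\alpha(t,x(t^-))$. We fix $\delta$ so small that it lies in $U_{\rho/2}$. The law just constructed is then $P^u$ for a control $u$ with flow $\wt m$.

The variable $\eta/L^u(s)$ is bounded, uniformly over the pairs \eqref{close}, and has mean zero under $P^u$. For small $\ep>0$ put
\[
Q=\big(1+\ep\,\eta/L^u(s)\big)P^u .
\]
The density process of $Q$ with respect to $P^u$ is uniformly within $O(\ep)$ of $1$, and it is constant after time $s$. By martingale representation and Girsanov's theorem, the intensities of $Q$ differ from those of $P^u$ by $O(\ep)$ on $[0,s]$ and coincide with them on $(s,T]$. The marginals differ by $O(\ep)$ on $[0,s]$, and by \eqref{test} they coincide on $[s,T]$. So we can fix $\ep>0$, independently of the pair, such that $Q=P^{u'}$ for a control $u'$ that equals $u$ after time $s$.

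Since the cost is null and the terminal marginals agree,
\[
0=E^{u'}\!\int_0^sr(t,x,\mu^{u'}_t,u'(t))\,dt-E^u\!\int_0^sr(t,x,\mu^u_t,u(t))\,dt+\ep F(\wt m,\wt\ell).
\]
By construction, the first two terms depend on the pair only through the restriction of $\wt m$ to $[0,s]$.
\end{proof}

\begin{lemma}\label{propagate}
Let $(r,\bar r)$ be a null cost such that $r(t,x,m^\circ_t,a^\circ)=0$. Let $\alpha$ be a Markov control with values in some $U_\rho$. Then, for a.e. $t$, the variable
\[
X^\alpha(t)=r\big(t,x,\mu^\alpha_t,\alpha(t,x(t^-))\big)
\]
is a.s. equal to a function of $x(t)$.
\end{lemma}

\begin{proof}
Fix $\rho$ and $s_0$, and take $\delta$ from Lemma \ref{four}. Call a Markov control with values in $U_\rho$ \emph{good} if the conclusion holds for a.e. $t>s_0$. The control $a^\circ$ is good. By Gronwall's inequality there is $\delta'>0$ such that any two Markov controls with $\sup|\alpha'-\alpha|\le\delta'$ have flows $m,m'$ and intensity matrices $\ell,\ell'$ satisfying
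\[
|\dot m'-\dot m|\le\delta/2,\qquad|\ell'-\ell|\le\delta .
\]
We show that if both take values in $U_\rho$ and $\alpha$ is good, then $\alpha'$ is good. This proves the lemma, because every Markov control with values in $U_\rho$ is reached from $a^\circ$ in finitely many such steps along a segment, and $s_0$ is arbitrary.

Let $\eta$ be a test variable at $(s,k)$ with $s\ge s_0$. For $y$ in the segment $[m_t,m'_t]$, put
\[
K(t,y)=E\big[\eta\,\Lambda^{\ell'}(s,t)\,\wh r(t,x,y,\ell'(t))\big].
\]
This function is Lipschitz in $y$, uniformly in $t$.

\smallskip
\emph{Step 1: $K(t,m_t)=0$ for a.e. $t>s$.} Since $\alpha$ is good, \eqref{test} gives $F(m,\ell)=0$. Fix $t_1\in(s,T)$, and let $\wt\ell$ be equal to $\ell'$ up to time $t_1$ and to $\ell$ afterwards. For the same reason, the times $t>t_1$ contribute nothing to $F(m,\wt\ell)$. By Lemma \ref{four},
\[
\int_s^{t_1}K(t,m_t)\,dt=F(m,\wt\ell)=F(m,\ell)=0 .
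\]
As $t_1$ is arbitrary, the claim follows.

\smallskip
\emph{Step 2: $K(t,m'_t)=K(t,m_t)$ for a.e. $t>s$.} Put $z=m'-m$, so that $|z|\le\delta T/2$. Fix $s<t_1<t_2<T$ and let
\[
\phi_n(t)=\Big(1-\frac nT\operatorname{dist}(t,[t_1,t_2])\Big)^+ .
\]
For $l=0,\dots,n-1$, consider the curves
\[
m+\frac ln\,z\qquad\text{and}\qquad m+\frac{l+\phi_n}{n}\,z .
\]
Both satisfy \eqref{close}, and for large $n$ they agree on $[0,s]$. By Lemma \ref{four}, the function $F(\cdot,\ell')$ takes the same value on them. Outside $[t_1,t_2]$, they differ only on a set of length at most $2T/n$, and there by $O(1/n)$. Therefore, uniformly in $l$,
\[
\int_{t_1}^{t_2}\Big(K\big(t,m_t+\tfrac{l+1}nz_t\big)-K\big(t,m_t+\tfrac lnz_t\big)\Big)dt=O(n^{-2}).
\]
Summing over $l$ and letting $n\to\infty$, we obtain $\int_{t_1}^{t_2}(K(t,m'_t)-K(t,m_t))\,dt=0$. This proves the claim.

\smallskip
\emph{Step 3: conclusion.} By the first two steps,
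\[
E\Big[\eta\,E^{\alpha'}[X^{\alpha'}(t)\mid\F_s]\Big]=K(t,m'_t)=0\qquad\text{for a.e. }t>s .
\]
Apply this to all rational $s\ge s_0$, all $k$, and a countable $L^1(P)$-dense set of test variables at $(s,k)$. We find that, for a.e. $t>s_0$ and all rational $s\in[s_0,t)$, the variable $E^{\alpha'}[X^{\alpha'}(t)\mid\F_s]$ is a.s. constant on each set $\{x(s)=k,\ N(s)\le n\}$. It is thus of the form $\varphi_s(x(s))$. Now let $s\uparrow t$. Since $X^{\alpha'}$ is predictable, these variables converge a.s. to $X^{\alpha'}(t)$. Almost surely, $x(s)=x(t)$ for $s$ close to $t$. Hence $X^{\alpha'}(t)$ is a.s. a function of $x(t)$, and $\alpha'$ is good.
\end{proof}

\begin{proposition}[Structure of null costs]\label{structure}
Assume (A3). For every null cost $c$ there is a memoryless null cost $c^0$ such that $J_c(q)=J_{c^0}(q)$ for all feasible forecasts $q$.
\end{proposition}

\begin{proof}
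Write $c=(f,h)$ and put
\[
Y(t)=E^\circ\Big[\int_t^Tf(s,x,m^\circ_s,a^\circ)\,ds+h(x(T),m^\circ_T)\,\Big|\,\F_t\Big].
\]
Then $Y(0)=J_c(a^\circ)=0$. By martingale representation,
\[
-dY=H_c(t,x,m^\circ_t,Z(t),a^\circ)\,dt-Z\,dM .
\]
The entries of $Z$ give the jumps of the bounded process $Y$, so we may take $Z$ bounded. Define a cost by
\begin{align*}
r(t,x,m,a)&=H_c(t,x,m,Z(t),a)-H_c(t,x,m^\circ_t,Z(t),a^\circ),\\
\bar r(i,m)&=h(i,m)-h(i,m^\circ_T).
\end{align*}
By \eqref{ident}, the costs $c$ and $(r,\bar r)$ take the same value on every forecast. In particular $(r,\bar r)$ is null, and Lemma \ref{propagate} applies to it.

We use that lemma for the countably many controls of Lemma \ref{dense} and pass to the limit. For a.e. $t$ and every $(m,a)\in R_t\times U$, the variable $r(t,x,m,a)$ is then a.s. a function of $x(t)$. So it a.s. equals $r^0(t,x(t^-),m,a)$, where, for $t>0$,
\[
r^0(t,i,m,a)=E[r(t,x,m,a)\mid x(t)=i],\qquad(m,a)\in\K .
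\]
By continuity, the exceptional event can be chosen independently of $(m,a)\in R_t\times U$. The memoryless cost $c^0=(r^0,\bar r)$ therefore agrees with $c$ on feasible forecasts. As controls are feasible, $c^0$ is null.
\end{proof}

\begin{theorem}[The best BSDE bound]\label{main}
Assume (A1) and (A3). For every cost $c$,
\[
\Yb(c)=\Jcal(c)=\min\{J_c(q):\ q\text{ is calibrated}\}.
\]
\end{theorem}

\begin{proof}
Let $\tilde c$ be equivalent to $c$ and let $q$ be calibrated. By Proposition \ref{memless}, $q$ is feasible and every memoryless null cost vanishes on it. By Proposition \ref{structure}, so does $\tilde c-c$. Proposition \ref{rep} now gives
\[
Y^*_{\tilde c}(0)\le J_{\tilde c}(q)=J_c(q).
\]
Hence $\Yb(c)\le\Jcal(c)$. The reverse inequality is in Theorem \ref{lower}.
\end{proof}

\section{Optimal control with path-dependent costs}

By Theorem \ref{main}, one calibrated forecast with cost below $J^*(c)$ rules out all representations at once. In this section we construct such forecasts. The idea is to leave the law of the chain unchanged, and to sort the paths according to their past into two groups, each with its own marginal law.

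For $u\in\U$, let $b^u(t)=b(t,x(t^-),\mu^u_t,u(t))$ be the drift. Let $\mathcal E^u_t$ be the subspace of $L^2(P^u)$ spanned by the indicators $I_i(t^-)$ and the components of $b^u(t)$. Its dimension is at most $2d+2$, and it contains the constants. When the function $\wh f$ of \eqref{hat} is differentiable in $(m,\ell)$ at $(\mu^u_t,\lambda^u(t))$, we put
\[
S^u(t)=\nabla_m\wh f(t,x,\mu^u_t,\lambda^u(t)).
\]
This is the sensitivity of the running cost to the marginal law, the intensities being held fixed.

\begin{lemma}\label{split}
Assume (A3). Let $0<t_0<t_1\le T$, and let $u\in\U$ take values in some $U_\rho$ on $(t_0,t_1)$. Let $z:[0,T]\to\T$ be Lipschitz and vanish outside $(t_0,t_1)$. Let $\eta$ be a predictable process with $|\eta|\le1/2$ such that $\eta(t)$ is orthogonal to $\mathcal E^u_t$ for a.e. $t\in(t_0,t_1)$. For small $\ep>0$ there is a calibrated forecast $q^\ep$ with $P^{q^\ep}=P^u$, which coincides with $u$ outside $(t_0,t_1)$ and is given on this interval by
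\[
q^\ep_t=\sum_\pm\frac{1\pm\theta(t)}2\,\delta_{(\mu^u_t\pm\ep z_t,\ a^\pm(t))},
\]
where $\theta=\eta+O(\ep)$ and $a^\pm=u+O(\ep)$ uniformly. If $S^u$ exists $dt\otimes dP$-a.e. on $(t_0,t_1)$, then
\begin{equation}\label{expand}
J_c(q^\ep)=J_c(u)+\ep\int_{t_0}^{t_1}E^u[\eta(t)\,S^u(t)\cdot z_t]\,dt+o(\ep).
\end{equation}
\end{lemma}

\begin{proof}
On $(t_0,t_1)$, define the bounded quantities
\[
\chi(t)=\frac{z_t(x(t^-))}{\mu^u_t(x(t^-))},\qquad\theta=\eta+\ep\chi,\qquad\zeta_t=\dot z_t-E^u[\chi(t)b^u(t)]\in\T,
\]
and put
\[
m^\pm=\mu^u\pm\ep z,\qquad\ell^\pm_{ij}=\lambda^u_{ij}\pm\frac{\ep\,\zeta(j)}{1\pm\theta},\qquad a^\pm=A(t,x(t^-),m^\pm,\ell^\pm).
\]
For small $\ep$ we have $|\theta|\le3/4$, $m^\pm\in\PI$ and $a^\pm\in U$. The mean of $\ell^\pm$ with the weights $(1\pm\theta)/2$ is $\lambda^u$, so $P^{q^\ep}=P^u$. By the orthogonality of $\eta$ and by \eqref{steer},
\begin{gather*}
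E^u[(1\pm\theta(t))I_i(t)]=m^\pm_t(i),\\
E^u\big[(1\pm\theta(t))\,b(t,x(t),m^\pm_t,a^\pm(t))\big]=\dot\mu^u_t\pm\ep E^u[\chi(t)b^u(t)]\pm\ep\zeta_t=\dot m^\pm_t .
\end{gather*}
The first identity gives (C1), with $\xi_t=\frac12(\delta_{m^+_t}+\delta_{m^-_t})$. Together, the two identities show that the time integrand in (C2) is $\frac12\sum_\pm\frac d{dt}\Phi(t,m^\pm_t)$. Since $z$ vanishes outside $(t_0,t_1)$, condition (C2) follows.

For the last claim, we expand $\wh f(t,x,m^\pm,\ell^\pm)$ to first order at $(\mu^u_t,\lambda^u(t))$ and take the mean with the weights $(1\pm\theta)/2$. The terms coming from the variable $\ell$ cancel, and those coming from $m$ add up to $\ep\,\theta\,S^u\cdot z$. The remainder is $o(\ep)$ pointwise and $O(\ep)$ uniformly, so dominated convergence gives \eqref{expand}.
\end{proof}

\subsection{A necessary condition}

\begin{theorem}\label{rigid}
Assume (A1) and (A3). Let $u$ be an optimal control for $c$. Suppose that on an interval $(t_0,t_1)$, with $0<t_0<t_1\le T$, the control $u$ takes values in some $U_\rho$ and $S^u$ exists $dt\otimes dP$-a.e. If $\Yb(c)=J^*(c)$, then for a.e. $t\in(t_0,t_1)$ there are deterministic vectors $\varphi(t,i)$ and a deterministic matrix $\Gamma(t)$ such that
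\[
S^u(t)=\varphi(t,x(t))+b^u(t)\,\Gamma(t)\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix $e\in\T$, and let $X(t)$ be the component of $S^u(t)\cdot e$ orthogonal to $\mathcal E^u_t$. The coefficients of the projection can be chosen Borel in $t$, and $S^u$ is bounded. So $X$ is predictable, and there is a positive Borel function $\omega(t)$ such that $\eta=-\omega X$ satisfies $|\eta|\le1/2$. Take $z_t=\phi(t)e$, where $\phi$ is Lipschitz, positive on $(t_0,t_1)$ and zero elsewhere. By \eqref{expand},
\[
\Jcal(c)\le J^*(c)-\ep\int_{t_0}^{t_1}\phi(t)\,\omega(t)\,E^u[X(t)^2]\,dt+o(\ep).
\]
By Theorem \ref{main} and the hypothesis, the left-hand side equals $J^*(c)$. Hence $X(t)=0$ a.s. for a.e. $t$. It remains to let $e$ run through a basis of $\T$.
\end{proof}

For weak perturbations of a quadratic cost that keep $a^\circ$ optimal, this condition decides the matter.

\begin{corollary}\label{weak}
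Assume (A1) and (A3). Let $g(t,w,m)$ be a running cost that does not depend on the action and whose gradient in $m$ is uniformly Lipschitz. Suppose that, for all $t$,
\[
g(t,x,m^\circ_t)=0,\qquad E^\circ[\nabla g(t,x,m^\circ_t)]=0,
\]
and put $c_\tau=(\|a-a^\circ\|^2+\tau g,\ 0)$. For all sufficiently small $\tau\ne0$, the constant $a^\circ$ is the unique optimal control, and the following statements are equivalent.
\begin{itemize}
\item[(i)] $\Yb(c_\tau)=J^*(c_\tau)$.
\item[(ii)] For a.e. $t$, the variable $\nabla g(t,x,m^\circ_t)$ is a.s. a function of $x(t)$.
\item[(iii)] Some cost equivalent to $c_\tau$ certifies $a^\circ$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $D(u)=E^u\int_0^T\|u(t)-a^\circ\|^2dt$. By Lemma \ref{stab}, both $|\mu^u_t-m^\circ_t|$ and $|E^u[\nabla g(t,x,m^\circ_t)]|$ are at most $C\sqrt{D(u)}$. Taylor's formula gives $J_{c_\tau}(u)\ge(1-C|\tau|)D(u)$. For small $\tau$, the unique optimal control is thus $a^\circ$, and $J^*(c_\tau)=0$.

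Along $a^\circ$, the drift is a function of the current state. The quadratic part of the cost vanishes there to second order, so $S^{a^\circ}(t)=\tau\nabla g(t,x,m^\circ_t)$. Hence (i) implies (ii), by Theorem \ref{rigid}. By Proposition \ref{rep}, (iii) implies (i).

Assume (ii), and write $\nabla g(t,x,m^\circ_t)=\varphi(t,x(t^-))$, $dt\otimes dP$-a.e., with $\varphi$ bounded and Borel. Put $y=m-m^\circ_t$, $\bar b(t,m)=\sum_im(i)b(t,i,m,a^\circ)$ and
\[
B(t,i,m,a)=b(t,i,m,a)-b(t,i,m,a^\circ)+\bar b(t,m)-\bar b(t,m^\circ_t).
\]
Then $\|B\|\le C(\|y\|+\|a-a^\circ\|)$. Along any control $u$, equation \eqref{fwd} reads $\dot y_t=E^u[B]$, with $y_0=0$. For any constant $k>0$, the cost $\tilde c$ defined by
\begin{align*}
\tilde f&=\|a-a^\circ\|^2+\tau g-\tau\Big(\varphi(t,x(t^-))-\sum_im(i)\varphi(t,i)\Big)\cdot y+e^{-kt}\big(k\|y\|^2-2y\cdot B\big),\\
\tilde h&=e^{-kT}\|m-m^\circ_T\|^2
\end{align*}
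is therefore equivalent to $c_\tau$. We have $g-\varphi\cdot y=O(\|y\|^2)$. Also $\sum_im(i)\varphi(t,i)=O(\|y\|)$, because this sum vanishes at $m=m^\circ_t$. By Young's inequality there is a constant $C$, independent of $k$ and $\tau$, such that
\[
\tilde f\ge\big(e^{-kt}(k-C)-C|\tau|\big)\|y\|^2 .
\]
With $k=C+1$ and $\tau$ small, $\tilde f$ and $\tilde h$ are nonnegative. By Proposition \ref{rep}, $Y^*_{\tilde c}(0)=0=J_{\tilde c}(a^\circ)$, which is (iii).
\end{proof}

\begin{example}[One bit of memory]\label{bit}
Let $I=\{0,1\}$, $T=2$, $U=[0,1]$ and $\lambda_{01}=\lambda_{10}=1+a$. Put $\bar x(t)=E^\circ[x(t)]$ and consider the functional
\[
E^u\Big[\int_0^2\big(u(t)-\tfrac12\big)^2dt+\tau\int_1^2\big(x(1)-\bar x(1)\big)\big(E^u[x(t)]-\bar x(t)\big)\,dt\Big].
\]
Corollary \ref{weak} applies, and (ii) fails because $x(1)$ is not a function of $x(t)$ for $t>1$. For every small $\tau\ne0$, the unique optimal control is $u\equiv1/2$ and the optimal cost is $0$, but $\Yb<0$.
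\end{example}

\begin{remark}
Assumption (A3) cannot be dropped from Theorem \ref{main}. Modify Example \ref{bit} by setting both intensities equal to $3/2$ on $[0,1]$. The term containing $\tau$ is then itself a null cost, so $\Yb=0$. Lemma \ref{split} uses (A3) only on $(t_0,t_1)$, and on the interval $(1,2)$ it still gives $\Jcal<0$.
\end{remark}

\subsection{Generic costs}
The next result needs neither differentiability nor the existence of an optimal control.

\begin{theorem}\label{generic}
Assume (A1) and (A3), and fix a terminal cost $h$. In the space of running costs $f$ satisfying (A2), with the uniform norm, the set
\[
\{f:\ \Yb(f,h)<J^*(f,h)\}
\]
is open and dense.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, we may replace $\Yb$ by $\Jcal$. Both $\Jcal$ and $J^*$ are $T$-Lipschitz in $f$, so the set is open.

To prove density, fix $c=(f,h)$ and $\tau>0$, and put $\tau'=\tau/(1+C_0T)$, with $C_0$ as in Lemma \ref{stab}. Let $\phi$ be a Lipschitz function with values in $(0,1]$ on $(T/2,T)$ and zero elsewhere. The disjoint events $B_k=\{N(T/2)=k\}$, $0\le k\le2d+2$, satisfy $P^u(B_k)\ge p_0>0$ for all $u\in\U$. Put $p_1=\frac14p_0\int_0^T\phi\,dt$. By Lemma \ref{stab}, there is a control $u$ with values in some $U_\rho$ such that
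\begin{equation}\label{near}
J_c(u)<J^*(c)+\tau'p_1 .
\end{equation}

Since $\dim\mathcal E^u_t\le2d+2$, for each $t>T/2$ some combination $\eta(t)=\sum_k\eta_k(t)\mathbf 1_{B_k}$ with $\max_k|\eta_k(t)|=1/2$ is orthogonal to $\mathcal E^u_t$. We choose the coefficients Borel in $t$, and put $\eta(t)=0$ for $t\le T/2$. Then
\[
E^u[\eta(t)]=0,\qquad\int_0^T\phi(t)E^u[\eta(t)^2]\,dt\ge p_1 .
\]
With $\psi(y)=\max(-1,\min(1,y))$, define $c_\ep=(f_\ep,h)$ by
\[
f_\ep(t,x,m,a)=f(t,x,m,a)+\tau|a-u(t)|-\tau'\eta(t)\,\psi\Big(\frac{m(1)-\mu^u_t(1)}\ep\Big).
\]
This is a cost, and $|f_\ep-f|\le(d+1)\tau$.

For any control $v$, Lemma \ref{stab} gives
\[
|E^v[\eta(t)]|=|E^v[\eta(t)]-E^u[\eta(t)]|\le C_0\,E^v\int_0^T|v(s)-u(s)|\,ds .
\]
Along $v$ the factor $\psi$ is deterministic, and $\tau'C_0T\le\tau$. Hence $J_{c_\ep}(v)\ge J_c(v)$, and so $J^*(c_\ep)\ge J^*(c)$.

On the other hand, let $q^\ep$ be the forecast of Lemma \ref{split} for $z_t=\phi(t)(e_1-e_0)$. At its two atoms the factor $\psi$ equals $\pm\phi(t)$. Therefore
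\[
J_{c_\ep}(q^\ep)=J_c(u)-\tau'\int_{T/2}^T\phi(t)E^u[\eta(t)\theta(t)]\,dt+O(\ep)\le J_c(u)-\tau'p_1+O(\ep).
\]
By \eqref{near}, we get $\Jcal(c_\ep)<J^*(c)\le J^*(c_\ep)$ for small $\ep$. Since $\tau$ is arbitrary, the set is dense.
\end{proof}

\section{The two-player zero-sum game}

In this section the action space is a product $U\times V$ of compact metric spaces, and we assume (A1) only. The first player chooses $u$ and minimizes $J_c(u,v)$, while the second chooses $v$ and maximizes it. Two costs are equivalent if their functionals agree on all pairs $(u,v)$.

We say that $c$ \emph{certifies} a pair $(\wh u,\wh v)$ if there are square-integrable processes with $-dY=G\,dt-Z\,dM$ such that, for all $u$ and $v$, almost everywhere,
\begin{equation}\label{saddle}
\begin{gathered}
H_c\big(t,x,\mu^{\wh u,v}_t,Z(t),\wh u(t),v(t)\big)\le G(t)\le H_c\big(t,x,\mu^{u,\wh v}_t,Z(t),u(t),\wh v(t)\big),\\
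h\big(x(T),\mu^{\wh u,v}_T\big)\le Y(T)\le h\big(x(T),\mu^{u,\wh v}_T\big).
\end{gathered}
\end{equation}
The hypotheses of \cite[Theorem 5.3]{CDT} imply \eqref{saddle}, with $G$ the lower Hamiltonian evaluated along $Z$.

For a memoryless cost $c$ and Markov controls $\alpha,\beta$, let $J_c^{s,m}(\alpha,\beta)$ be the payoff over $[s,T]$ of the chain that starts at time $s$ with law $m$. The next theorem shows that a certified pair has to remain a saddle-point after certain displacements of the marginal law.

\begin{theorem}\label{game}
Let $c$ be memoryless, and let $(\wh u,\wh v)$ be a pair of Markov controls certified by some cost equivalent to $c$. Suppose that each player alone can bring the marginal law at time $s$ to $m$, that is,
\[
m=\mu^{u_0,\wh v}_s=\mu^{\wh u,v_0}_s\qquad\text{for some controls }u_0,v_0 .
\]
Then, for all Markov controls $\alpha$ and $\beta$,
\[
J_c^{s,m}(\wh u,\beta)\le J_c^{s,m}(\wh u,\wh v)\le J_c^{s,m}(\alpha,\wh v).
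\]
\end{theorem}

\begin{proof}
Let $\tilde c$ be the certifying cost. Consider any pair of controls that produces the marginal law $m$ at time $s$ and equals $(\alpha,\beta)$ afterwards. Its flow and its intensities after time $s$ depend only on $m$, $\alpha$ and $\beta$. So does the conditional expectation, given $\F_s$, of its $\tilde c$-payoff over $[s,T]$. We denote this random variable by $W(\alpha,\beta)$.

Apply \eqref{saddle} with $u$ equal to $u_0$ followed by $\alpha$, and with $v$ equal to $v_0$ followed by $\beta$. The computation leading to \eqref{ident}, made conditionally on $\F_s$, gives
\begin{equation}\label{W}
W(\wh u,\beta)\le Y(s)\le W(\alpha,\wh v)\qquad P\text{-a.s.}
\end{equation}
Next, apply the equivalence of $c$ and $\tilde c$ to the pair $(u_0,\wh v)$ followed by $(\alpha,\beta)$. It shows that
\[
E^{u_0,\wh v}[W(\alpha,\beta)]-J^{s,m}_c(\alpha,\beta)
\]
does not depend on $(\alpha,\beta)$. Taking expectations in \eqref{W} under $P^{u_0,\wh v}$, we obtain $J_c^{s,m}(\wh u,\beta)\le J_c^{s,m}(\alpha,\wh v)$. The choices $\alpha=\wh u$ and $\beta=\wh v$ give the two inequalities.
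\end{proof}

\begin{example}
Let $I=\{0,1\}$, $T=1$ and $U=V=[-1,1]$. For actions $(a,a')$, put $\lambda_{01}=3+a+a'$ and $\lambda_{10}=3-a-a'$. The deviation $y_t=E^{u,v}[x(t)]-E^{0,0}[x(t)]$ satisfies
\[
\dot y_t=-6y_t+E^{u,v}[u(t)+v(t)],\qquad y_0=0 .
\]
Consider the memoryless payoff
\[
J(u,v)=E^{u,v}\int_0^1\big(u(t)^2-v(t)^2\big)\,dt+y_1^2 .
\]
By the Cauchy--Schwarz inequality, $y_1^2\le\frac1{12}E^{u,v}\int_0^1(u+v)^2dt$. Hence
\[
J(0,v)\le-\tfrac{11}{12}\,E^{0,v}\int_0^1v^2\,dt\le0\le E^{u,0}\int_0^1u^2\,dt\le J(u,0),
\]
and $(0,0)$ is a saddle-point. It is the only one, since any saddle-point $(u,v)$ satisfies $J(u,0)\le J(0,v)$.

By playing the constant $1$ up to time $s=1/2$, either player produces the same marginal law $m$, and $y_s>0$. In the game started from $(s,m)$, the constant control $\alpha=-\ep$ lowers the terminal payoff by an amount of order $\ep$, at a running cost of order $\ep^2$. The conclusion of Theorem \ref{game} therefore fails for $(0,0)$. By \eqref{ident}, every certified pair is a saddle-point. Consequently no cost equivalent to this payoff certifies any pair, although the game has a saddle-point and the two controls are separated in both the intensities and the running payoff.
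\end{example}

\section{Appendix}

\subsection*{Proof of Lemma \ref{compact}}
Consider the Banach space
\[
\mathbb B=L^2\big(dt\otimes dP;\,C(\K)\big)\times L^2\big(\F_T,P;\,C(\PI)\big),
\]
where the first factor consists of predictable processes. Its dual is the space of pairs $(\Theta,\bar\Theta)$ of signed kernels with the same measurability and with square-integrable total variation. We give the dual its weak$^*$ topology. To such a pair we associate the martingale
\[
L(t)=1+\sum_{i\ne j}\int_{(0,t]}\Big(\int(\lambda_{ij}(s,m,a)-1)\,\Theta_s(dm,da)\Big)dM_{ij}(s).
\]
Let $\mathcal M$ be the set of nonnegative pairs such that
\begin{equation}\label{mass}
\Theta_t(\K)=L(t^-)\quad dt\otimes dP\text{-a.e.},\qquad\bar\Theta(\PI)=L(T)\quad\text{a.s.}
\end{equation}
Integration of the kernels against $\lambda_{ij}-1$, or against $1$, is continuous from the weak$^*$ topology to the weak topology of $L^2$. Stochastic integration is a bounded linear operator on $L^2$, and so it is weakly continuous. The constraints \eqref{mass} are thus affine and weak$^*$ closed. Hence $\mathcal M$ is convex and weak$^*$ closed.

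By \eqref{DD}, the pair associated with any forecast belongs to $\mathcal M$. Conversely, take an element of $\mathcal M$, and normalize its kernels to probability kernels $q_t$ and $\bar q$, chosen arbitrarily where the mass is zero. By \eqref{mass}, $L$ solves \eqref{DD} with the intensities of $q$. Therefore $L=L^q$, and the element is the pair associated with $q$. The densities $L^q$ are uniformly bounded in $L^2(P)$, so $\mathcal M$ is bounded. It is compact by the Banach--Alaoglu theorem.

Finally, a cost is an element of $\mathbb B$, and
\[
J_c(q)=E\Big[\int_0^T\!\!\int f(t,x,m,a)\,\Theta_t(dm,da)\,dt+\int h(x(T),m)\,\bar\Theta(dm)\Big]
\]
is the duality pairing. \qed

\end{document}
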